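# A critical exponent for the boundedness of generalized proximal-type methods for weak vector variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized proximal-type method for a monotone weak vector variational inequality may use a new scalarization at every step. We ask which Bregman functions keep the iterates bounded for all such choices. The space $X$ is reflexive, smooth and strictly convex, the regularization parameters are bounded, and the problem is uniformly solvable; in finite dimensions the last condition means that the solution set is nonempty and bounded. For $\|x\|^p/p$, boundedness holds if $1<p<3$ and the modulus of smoothness of either $X$ or $X^*$ is $o(t^{p-1})$. For $2\le p<3$ this cannot be weakened to $O(t^{p-1})$, and for $p\ge3$ boundedness can fail in every space of dimension at least two. The critical exponent is thus three in every $L^q$ of dimension at least two, $1<q<\infty$. We also characterize the admissible radial Bregman functions in Hilbert spaces, and show that in finite dimensions bounded iterates approach the solution set when the scalarizations vary slowly.

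**MSC:** 90C29; 65K10; 47H05; 46B20

**Keywords:** vector variational inequality; proximal-type method; Bregman function; scalarization; boundedness; modulus of smoothness

## 1 Introduction

The proximal point algorithm of Martinet [1] and Rockafellar [2] has been extended to Bregman distances, both in finite dimensions [3] and in Banach spaces [4]. For a single monotone problem, boundedness of the iterates is the easy part of the analysis. The Bregman distance to a solution decreases, whichever Bregman function is used.

Vector variational inequalities go back to Giannessi [5]. Chen [6] gave a proximal-type method for their weak form in finite dimensions, and Pu, Wang and Chen [7] generalized it to Bregman functions in Banach spaces. Step $k$ is a proximal step for a scalarized problem, with a weight $\lambda_k$ that may depend on $k$. Theorem 3.2 of [7] asserts boundedness for every coercive Bregman function. Its proof uses one weak solution as a solution of all the scalarized problems, whereas a weak solution need only solve one of them. In vector optimization, changing weights are handled by a descent constraint on the objective [8], but here there is no objective.

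We therefore ask: *which Bregman functions keep the iterates bounded, however the weights are chosen?* We call such functions stable (Definition 3.1). Throughout, $X$ is reflexive, smooth and strictly convex, the regularization parameters are bounded, and the problems are uniformly solvable (Definition 2.1). Write $f_p=\|\cdot\|^p/p$, and let $\rho_X$ be the modulus of smoothness of $X$. We prove the following.

- If $1<p<3$ and either $\rho_X(t)$ or $\rho_{X^*}(t)$ is $o(t^{p-1})$ as $t\to0$, then $f_p$ is stable (Theorems 3.1 and 3.2).
- If $p\ge3$ and $\dim X\ge2$, then $f_p$ is not stable (Theorem 3.3).
- For each $p\in[2,3)$ there is a space on which both moduli are $O(t^{p-1})$ and $f_p$ is not stable (Theorem 3.4).
- In a Hilbert space of dimension at least two, a radial Bregman function $\phi(\|x\|)$ keeps all orbits bounded if and only if $\liminf_{r\to\infty}\phi(r)/r^3=0$ (Theorem 3.5).
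- In finite dimensions, bounded orbits approach the solution set if $\lambda_{k+1}-\lambda_k\to0$ (Theorem 3.6).

In particular, the boundedness assertion of [7] fails for $|x|^4/4$ in the plane, while in finite dimensions it holds for $|x|^2/2$. The mechanism is resonance. Consider an orbit of a rotation at distance $r$ from the origin. In one step the weights can add an amount of order $r$ to its Bregman distance from the origin, while the implicit step removes an amount of order $r^{4-p}$. These balance at $p=3$.

The closest boundedness results without a common solution concern products of projections onto affine subspaces or polyhedra in Hilbert spaces; see Meshulam [9], Bauschke and Tung [10, 11] and Reem and Censor [12]. Proximal iterations with nonsummable errors have been studied in Hilbert spaces for coercive operators [13] and for small errors [14]. Our operators need not be coercive, and their variation need not be small. We know of no earlier growth threshold for the Bregman function. Testing a monotone operator against small perturbations of zero is a classical device [15]. The examples use the Hamiltonian view of mirror dynamics for skew operators, as in [16].

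Section 2 fixes the setting, Section 3 contains the results and proofs, and Section 4 lists what remains open.

## 2 Preliminaries

Let $X$ be a real reflexive, smooth and strictly convex Banach space. Let $Y$ be a reflexive Banach space ordered by a closed convex cone $C\ne Y$, and fix $e\in\operatorname{int}C$. The set of weights
$$C^0=\{\lambda\in C^*:\langle\lambda,e\rangle=1\}$$
is convex and weak\* compact. Let $X_0\subset X$ be nonempty, closed and convex. Let $T:X_0\to L(X,Y)$ be continuous and $C$-monotone, which means that $T_\lambda(x)=\lambda\circ T(x)$ is monotone for every $\lambda\in C^0$. The problem is to find $\bar x\in X_0$ with
$$\text{(WVVI)}\qquad \langle T(\bar x),x-\bar x\rangle\notin-\operatorname{int}C\quad\forall x\in X_0 .$$
By separation, its solution set is $\bar X=\bigcup_{\lambda\in C^0}\bar X_\lambda$, where $\bar X_\lambda$ is the solution set of the variational inequality for $T_\lambda$ on $X_0$.

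**Definition 2.1** (WVVI) is *uniformly solvable* if there are $c,R,M>0$ such that the following hold for every $\lambda\in C^0$.

(U1) For each $v\in X^*$ with $\|v\|\le c$ there is $z\in X_0$ with $\|z\|\le R$ and $\langle T_\lambda(z)-v,x-z\rangle\ge0$ for all $x\in X_0$.

(U2) $\|T_\lambda(z)\|\le M$ for all $z\in X_0$ with $\|z\|\le R$.

Taking $v=0$ shows that each $\bar X_\lambda$ is then nonempty. If $x\in\bar X_\lambda$, monotonicity gives $\langle v,x-z\rangle\le0$ for every pair $(v,z)$ in (U1). Hence $\|x\|\le R$, and $\bar X$ is bounded.

The next lemma lets us describe examples through their scalarizations.

**Lemma 2.1** *Let $\Lambda$ be a closed, bounded, convex set with nonempty interior in a Hilbert space $H$, and let $G:X_0\to L(X,H)$ be continuous. Suppose that $\mu\circ G$ is monotone for each $\mu\in\Lambda$. Then these maps are exactly the scalarizations of a problem (WVVI). If $\Lambda$ is a simplex with $m$ vertices, one can take $Y=\mathbb R^m$ and $C=\mathbb R^m_+$.*

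*Proof* Take $Y=\mathbb R\times H$, $e=(1,0)$, $T=(0,G)$ and
$$C=\{(y_0,y):y_0+\langle\mu,y\rangle\ge0\ \ \forall\mu\in\Lambda\}.$$
The bipolar theorem gives $C^0=\{1\}\times\Lambda$. For a simplex, use the maps at its vertices as the $m$ criteria. □

**Definition 2.2** A *kernel* is a strictly convex, Gâteaux differentiable function $f:X\to\mathbb R$ that is bounded on bounded sets and satisfies $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. With $\xi=\nabla f(x)$, its Bregman distance is
$$B_f(y,x)=f(y)-f(x)-\langle\xi,y-x\rangle=f(y)+f^*(\xi)-\langle\xi,y\rangle .\tag{2.1}$$

Put $V(x)=B_f(0,x)=f(0)+f^*(\nabla f(x))$. Both $f$ and $f^*$ are superlinear and bounded on bounded sets, so a set is bounded if and only if $V$ is bounded on it. For $f_p$, with $p>1$ and $1/p+1/p'=1$,
$$\|\nabla f_p(x)\|=\|x\|^{p-1},\qquad f_p^*=\|\cdot\|^{p'}/p',\qquad V(x)=\|x\|^p/p'.$$

The modulus of smoothness of a Banach space $Z$ is
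$$\rho_Z(t)=\sup\{\tfrac12(\|x+h\|+\|x-h\|)-1:\ \|x\|=1,\ \|h\|\le t\}.$$

**Lemma 2.2** *Let $Z$ be smooth, $a>1$ and $g=\|\cdot\|^a/a$. There is $K_a$ such that, for $x\neq0$, $t\le1/2$ and $\|h\|\le t\|x\|$,*
$$B_g(x+h,x)\le\|x\|^a\big(2\rho_Z(t)+K_at^2\big).$$

*Proof* By homogeneity we may assume $\|x\|=1$. Put $d=\|x+h\|-1$, so that $|d|\le t$. Taylor's formula gives $g(x+h)-g(x)\le d+K_at^2$. Since $\|x-h\|\ge1-\langle\nabla g(x),h\rangle$, we also have $d-\langle\nabla g(x),h\rangle\le2\rho_Z(t)$. □

Finally, consider $\mathbb R^2$ with a smooth, strictly convex norm. We identify its dual with $\mathbb R^2$ through the dot product, write $|\cdot|$ for the Euclidean norm, and put $Q(x_1,x_2)=(x_2,-x_1)$. For a unit vector $u$, let $u^*$ be its norming functional. Then $\langle Qu,u\rangle=0$ and $\det(Qu,u^*)=1$. Consequently, for any unit vectors $u_0,u_1$,
$$u_0^*=(1-b)u_1^*+tQu_1,\qquad b=1-\langle u_0^*,u_1\rangle\ge0,\qquad t=\det(u_0^*,u_1^*).\tag{2.2}$$

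## 3 Main results

We first show that uniform solvability is no additional assumption in finite dimensions. Solvability of every scalarization is known in this case [17, 18], and we use the same connectedness idea as [18].

**Proposition 3.1** *If $X$ and $Y$ are finite-dimensional, then (WVVI) is uniformly solvable if and only if $\bar X$ is nonempty and bounded.*

*Proof* Suppose that $\emptyset\ne\bar X\subset\{\|x\|<R-1\}$. Let $S(\lambda,v)$ be the solution set of the variational inequality for $T_\lambda-v$ on $X_0\cap\{\|x\|\le R\}$. It is nonempty and convex, and $S$ has closed graph. Its points of norm less than $R$ solve the inequality on all of $X_0$.

Thus $S(\lambda,0)$ has no point with norm in $[R-1,R)$. By convexity, it lies either in the ball $\|x\|\le R-1$ or on the sphere $\|x\|=R$. These alternatives split the connected set $C^0$ into two closed sets, of which the first is nonempty. Hence the second is empty.

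By compactness there is $c>0$ such that $S(\lambda,v)$ misses the sphere whenever $\lambda\in C^0$ and $\|v\|\le c$. This is (U1), and (U2) follows from continuity. The converse was noted in Section 2. □

The generalized proximal-type method of [7] is as follows.

Step (1) Choose a kernel $f$, a number $\varepsilon>0$ and a point $x_0\in X_0$.

Step (2) Given $x_k$, choose any $\lambda_k\in C^0$ and $\varepsilon_k\in(0,\varepsilon]$.

Step (3) Find $x_{k+1}\in X_0$ satisfying (3.1), and return to Step (2):
$$\big\langle T_{\lambda_k}(x_{k+1})+\varepsilon_k(\nabla f(x_{k+1})-\nabla f(x_k)),\,x-x_{k+1}\big\rangle\ge0\quad\forall x\in X_0.\tag{3.1}$$

**Remark 3.1** In [7] the step is written as an inclusion and analysed in the form (3.1). It has a unique solution, because the operator is strictly monotone, hemicontinuous and coercive. We omit the test that stops the method in $\bar X$. The test only truncates a sequence, and our divergent sequences can be started so that they never meet $\bar X$.

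**Definition 3.1** A sequence generated by the method is an *orbit*. A kernel is *stable* if, for every uniformly solvable problem and every $\varepsilon>0$, there is $\bar r$ such that all orbits satisfy $\limsup_k\|x_k\|\le\bar r$.

Write $\xi_k=\nabla f(x_k)$ and $\gamma_k=1/\varepsilon_k\ge\gamma:=1/\varepsilon$. By (3.1) and monotonicity, for all $z\in X_0$,
$$\langle\xi_k-\xi_{k+1},x_{k+1}-z\rangle\ge\gamma_k\langle T_{\lambda_k}(z),x_{k+1}-z\rangle .\tag{3.2}$$
By the three-point identity [3], this is the same as
$$B_f(z,x_{k+1})+B_f(x_{k+1},x_k)\le B_f(z,x_k)-\gamma_k\langle T_{\lambda_k}(z),x_{k+1}-z\rangle .\tag{3.3}$$
Suppose that the problem is uniformly solvable and $\|x_{k+1}\|\ge R$. Apply (U1) with $\|v\|=c$ and $\langle v,x_{k+1}\rangle=c\|x_{k+1}\|$. Then (3.2) gives a point $z_k$ with $\|z_k\|\le R$ and
$$\langle\xi_k-\xi_{k+1},x_{k+1}-z_k\rangle\ge\gamma c(\|x_{k+1}\|-R).\tag{3.4}$$

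**Theorem 3.1** *Let $f$ be a kernel such that, for every $R>0$,*
$$\sup_{\|h\|\le R}B_f(x+h,x)=o(\|x\|)\quad\text{as }\|x\|\to\infty .$$
*Then $f$ is stable. In particular, $f_p$ is stable if $1<p<3$ and $\rho_X(t)=o(t^{p-1})$.*

*Proof* Let $\|x_{k+1}\|\ge R$ and put $y=x_{k+1}-z_k$. The Fenchel inequality, (3.4) and (2.1) give
$$f^*(\xi_k)\ge\langle\xi_k,y\rangle-f(y)\ge\gamma c(\|x_{k+1}\|-R)+f^*(\xi_{k+1})-B_f(y,x_{k+1}).$$
So there is $r_0$, independent of the orbit, such that $V(x_{k+1})\le V(x_k)-1$ whenever $\|x_{k+1}\|\ge r_0$. Since $V\ge0$, some iterate has norm less than $r_0$. From then on $V(x_k)\le\sup_{\|x\|\le r_0}V(x)$, which proves stability.

For $f_p$ and large $r=\|x\|$, Lemma 2.2 bounds the supremum in the statement by $2r^p\rho_X(R/r)+K_pR^2r^{p-2}=o(r)$. □

Since $\rho_X(t)\le t$, this covers $p<2$ in every space. It does not reach all $p<3$ in $L^q$ when $q<2$. For that we use the dual space, and we average the weights over many steps. Here it matters that $C^0$ is convex and that $T_\lambda$ is linear in $\lambda$.

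**Theorem 3.2** *If $1<p<3$ and $\rho_{X^*}(t)=o(t^{p-1})$, then $f_p$ is stable.*

*Proof* We may assume $p\ge2$. Write $f=f_p$. For $\|z\|\le R$, formula (2.1) gives
$$|B_f(z,x)-B_f(z,y)-V(x)+V(y)|\le R(\|x\|^{p-1}+\|y\|^{p-1}).\tag{3.5}$$
Taking $z\in\bar X_{\lambda_k}$ in (3.3), we obtain
$$V(x_{k+1})+B_f(x_{k+1},x_k)\le V(x_k)+R(\|x_k\|^{p-1}+\|x_{k+1}\|^{p-1}).\tag{3.6}$$
We have $p'\le2$, and $b^p-a^p\ge(b-a)b^{p-1}$ for $b\ge a\ge0$. Hence (3.6) implies
$$\|x_{k+1}\|\le\|x_k\|+4R.\tag{3.7}$$

Put $\eta=\min\{1/2,c/(4M)\}$. Fix $j$ with $r=\|x_j\|\ge\max\{1,8R\}$. Suppose that $x_j,\dots,x_m$ all lie within distance $\eta r$ of $x_j$, where $m>j$. Put
$$\Gamma=\sum_{k=j}^{m-1}\gamma_k,\qquad\mu=\frac1\Gamma\sum_{k=j}^{m-1}\gamma_k\lambda_k\in C^0 .$$
Apply (U1) to $\mu$, with $\|v\|=c$ and $\langle v,x_j\rangle=cr$. By (U2), the resulting point $z$ satisfies
$$\sum_{k=j}^{m-1}\gamma_k\langle T_{\lambda_k}(z),x_{k+1}-z\rangle\ge\Gamma\langle T_\mu(z),x_j-z\rangle-\Gamma M\eta r\ge\Gamma\Big(c(r-R)-\frac{cr}4\Big)\ge\frac{\Gamma cr}2 .$$
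Sum (3.3) with this $z$, and use (3.5) together with $(2r)^{p-1}\le4r^{p-1}$. The result is
$$V(x_m)+\sum_{k=j}^{m-1}B_f(x_{k+1},x_k)+\frac{\gamma c}2(m-j)r\le V(x_j)+8Rr^{p-1}.\tag{3.8}$$
This also holds for $m=j$.

Inequality (3.8) bounds $m$, so there is a first $n>j$ with $\|x_n-x_j\|>\eta r$. By (3.7), $\|x_k\|\le2r$ for $j\le k\le n$. Adding (3.8) with $m=n-1$ to (3.6) with $k=n-1$ gives
$$V(x_n)+\sum_{k=j}^{n-1}B_f(x_{k+1},x_k)+\frac{\gamma c}2(n-j-1)r\le V(x_j)+16Rr^{p-1}.\tag{3.9}$$

We now bound the sum from below. Put $L=18R/\eta$, and choose $\zeta\in X^*$ with $\|\zeta\|=Lr^{p-2}$ and $\langle\zeta,x_n-x_j\rangle\ge18Rr^{p-1}$. By (2.1) and the Fenchel inequality at $\xi_k+\zeta$,
$$B_f(x_{k+1},x_k)\ge\langle\zeta,x_{k+1}-x_k\rangle-B_{f^*}(\xi_k+\zeta,\xi_k).\tag{3.10}$$
For $j\le k<n$ we have $\|\xi_k\|\ge r^{p-1}/4$ and $\|\xi_k\|^{p'}=\|x_k\|^p\le8r^p$. The space $X^*$ is smooth, so for large $r$ Lemma 2.2 yields
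$$B_{f^*}(\xi_k+\zeta,\xi_k)\le8r^p\big(2\rho_{X^*}(4L/r)+K_{p'}(4L/r)^2\big)=o(r).$$
Choose $r_0\ge\max\{1,8R\}$, independent of the orbit, such that this is at most $\min\{\gamma c/2,R\}\,r$ for $r\ge r_0$.

Insert (3.10) into (3.9). The third term on the left of (3.9) absorbs $n-j-1$ of the error terms, and the remaining one is at most $Rr\le Rr^{p-1}$. Therefore
$$V(x_n)\le V(x_j)+(16-18+1)Rr^{p-1}\le V(x_j)-R.$$

Now repeat the argument from $x_n$. Starting from any $x_j$ with $\|x_j\|\ge r_0$, the orbit enters the ball $\|x\|<r_0$ in finitely many steps, and its norm stays at most $2\|x_j\|$ meanwhile. By (3.7), after its first entry it never has norm greater than $2(r_0+4R)$. □

**Theorem 3.3** *Let $p\ge3$, and let $X_0$ be a two-dimensional subspace of $X$. There is a uniformly solvable affine problem with $C=\mathbb R^4_+$ that has an orbit for $f_p$ with $\varepsilon_k\equiv1$ and $\|x_k\|\to\infty$.*

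*Proof* Conditions (3.1) and (U1) only involve restrictions of functionals to $X_0$. We therefore work in $X_0=\mathbb R^2$, and extend functionals to $X$ by a fixed bounded projection.

For $N\ge8$ and $0\le k\le N$, let $u_k$ be the unit vector whose norming functional has polar angle $2\pi k/N$. Let $b_k,t_k$ be the numbers in (2.2) for the pair $u_k,u_{k+1}$. Then $t_k=|u_k^*||u_{k+1}^*|\sin(2\pi/N)$, and
$$b_k\le\langle u_{k+1}^*-u_k^*,u_{k+1}-u_k\rangle\le\|u_{k+1}^*-u_k^*\|\,\|u_{k+1}-u_k\|.$$
The first factor on the right is $O(1/N)$, uniformly in $k$. The $u_k$ lie in cyclic order on the unit circle, so the sum of the second factors is at most its perimeter. Hence there is $K\ge1$, depending only on the norm, with
$$\frac1{KN}\le t_k\le\frac KN,\qquad\sum_{k<N}b_k\le\frac KN .$$

Given $r\ge8K$, take $N=\lceil r^{p-2}\rceil$, so that $r\le r^{p-2}\le N\le2r^{p-2}$. Define
$$\sigma_0=r^{p-1},\qquad\sigma_{k+1}=(1-b_k)\sigma_k+3K,\qquad x_k=\sigma_k^{1/(p-1)}u_k .$$
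For $k\le N$ we have $0<\sigma_k\le\sigma_0+3KN\le2\sigma_0$. Consequently
$$\sigma_k\ge\sigma_0+3Kk-2\sigma_0K/N\ge\sigma_0+3Kk-2Kr.$$
It follows that $\sigma_k\ge\sigma_0/2$, that $r/2\le\|x_k\|\le2r$, and that $\sigma_N\ge\sigma_0+Kr$.

Since $\xi_k=\sigma_ku_k^*$, identity (2.2) gives
$$\xi_k-\xi_{k+1}=\theta_kQx_{k+1}-3Ku_{k+1}^*,\qquad\theta_k=\frac{\sigma_kt_k}{\|x_{k+1}\|}\in\Big[\frac1{8K},4K\Big].$$
Choose a tetrahedron $\Lambda\subset(0,\infty)\times\mathbb R^2$ containing $[1/(8K),4K]\times\{\|w\|\le3K\}$. By Lemma 2.1, the monotone maps $x\mapsto\theta Qx-w$, $(\theta,w)\in\Lambda$, define a problem with four criteria. It is uniformly solvable because $\theta$ is bounded away from zero on $\Lambda$.

The points $x_0,\dots,x_N$ satisfy (3.1) with $\varepsilon_k=1$. They lead from $ru_0$ to $r'u_0$, where $r'^{\,p-1}\ge r^{p-1}+Kr$. Neither $\Lambda$ nor $u_0$ depends on $r$, so we can repeat the construction indefinitely. The resulting orbit tends to infinity in norm. □

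**Corollary 3.1** *Let $1<q<\infty$, and let $X$ be a closed subspace, of dimension at least two, of $L^q$ or of the Schatten class $S^q$. Then $f_p$ is stable if and only if $p<3$.*

*Proof* For $q\ge2$, the moduli of smoothness of $L^q$ and $S^q$ are $O(t^2)$ [19]. Passing to a subspace or a quotient does not increase this modulus. So one of $\rho_X$ and $\rho_{X^*}$ is $O(t^2)$, and Theorems 3.1–3.3 apply. □

In particular, the usual kernel $\|x\|_q^q/q$ on such a space is stable exactly when $q<3$. Theorems 3.1 and 3.2 also show that $\|x\|^2/2$ is stable whenever $X$ is uniformly smooth or uniformly convex. We next show that their hypotheses on the moduli are sharp.

**Theorem 3.4** *Let $2\le p<3$. There is a smooth, strictly convex space $X$, isomorphic to $\ell^2$, with*
$$\rho_X(t)+\rho_{X^*}(t)=O(t^{p-1}),$$
*and with the following property. Some uniformly solvable affine problem, with $X_0=X$ and $Y$ an infinite-dimensional Hilbert space, has an orbit for $f_p$ with $\varepsilon_k\equiv1$ and $\|x_k\|\to\infty$.*

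*Proof* Put $s=p-1\in[1,2)$. For $n\ge1$ let
$$N_n=16\lceil2^{n(s-1)/s}\rceil,\qquad\tau_n=2^{-n(2-s)/s}.$$
Then $0<\tau_n<1$, and
$$\tau_n^{s-1}N_n^{2-s}\ge1,\qquad\tau_n/N_n^2\le2^{-n}/256.\tag{3.11}$$

*The planes.* Fix $n$, drop it from the notation, and put $\alpha=\pi/N$. Let $g_P$ be half the square of the norm whose unit ball is the regular $N$-gon centred at the origin with vertex $(1,0)$. Using a variant of the self-dual smoothing in [20], define $g$ by
$$\tilde g=(1-\tau)g_P+\tfrac\tau2|\cdot|^2,\qquad g^*=(1-\tau)\tilde g^*+\tfrac\tau2|\cdot|^2 .$$
Both $\tilde g$ and $g^*$ are $\tau$-strongly convex, so $\nabla g$ and $\nabla g^*$ are $1/\tau$-Lipschitz. Thus $g$ is half the square of a smooth, strictly convex norm. Call this plane $E_n$. Its norm is invariant under the rotation $U$ by $2\alpha$.

The graph of $\nabla g$ consists of the pairs $(x',\xi')$ given by
$$\xi'=(1-\tau)\xi+\tau x,\qquad x'=(1-\tau)x+\tau\xi',\qquad\xi\in\partial g_P(x).\tag{3.12}$$
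The functional that equals $1$ on an edge of the polygon lies at distance $\tan\alpha$ from both ends of that edge. Hence $|\xi-x|\le|x|\tan\alpha/\cos\alpha\le4|x|/N$. Since $x'$ and $\xi'$ lie on the segment $[x,\xi]$,
$$|\xi'-x'|\le\frac6N\min\{|x'|,|\xi'|\}.\tag{3.13}$$
In particular $2g(x')=\langle\xi',x'\rangle$ lies between $\frac58|x'|^2$ and $\frac{11}8|x'|^2$. So the norms of the $E_n$ are uniformly equivalent to $|\cdot|$.

Now take $x=(1,0)$ and $\xi=(1,\tan\alpha)$ in (3.12). Then
$$\xi'=(1,(1-\tau)\tan\alpha),\qquad x'=(1,\tau(1-\tau)\tan\alpha).$$
Put $u_k=U^kx'/\|x'\|$. By rotation invariance, the numbers in (2.2) for the pair $u_k,u_{k+1}$ do not depend on $k$; call them $b_n,t_n$. The number $t_n=|u_0^*|^2\sin2\alpha$ is comparable to $1/N_n$, uniformly in $n$. By direct calculation and (3.11),
$$b_n=1-\frac{\langle\xi',Ux'\rangle}{\langle\xi',x'\rangle}=2\sin^2\alpha\left(1-\frac{(1-\tau)^2}{1+\tau(1-\tau)^2\tan^2\alpha}\right)\le6\tau\alpha^2\le2^{-n}.\tag{3.14}$$

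*The space.* Let $X$ be the $\ell^2$-sum of the $E_n$. It is smooth, strictly convex and isomorphic to $\ell^2$. In each plane, the Lipschitz bound and (3.13) give
$$|\nabla g(x)-\nabla g(y)|\le|x-y|+\min\Big\{\frac{|x-y|}\tau,\frac{6(|x|+|y|)}N\Big\}\le7|x-y|^{s-1}(|x|+|y|)^{2-s}.$$
For the last step, bound the minimum by a weighted geometric mean and use (3.11). Squaring, summing over $n$ and applying Hölder's inequality shows that the gradient of $\Phi=\|\cdot\|_X^2/2$ is $(s-1)$-Hölder on bounded sets. For $\|x\|=1$ and $\|h\|\le1$ it follows that
$$\|x+h\|+\|x-h\|-2\le\Phi(x+h)+\Phi(x-h)-2\Phi(x)=O(\|h\|^s).$$
Thus $\rho_X(t)=O(t^s)$. The same argument with $g^*$ gives $\rho_{X^*}(t)=O(t^s)$.

*The orbit.* Superscripts denote components in $E_n$ or $E_n^*$. For $k\ge2$ put
$$\sigma_k^n=\max\{0,\min\{k-2^{n-1},\,2^n-k/2\}\},\qquad\xi_k^n=\sigma_k^n(u_k^n)^*.$$
If $2^m\le k\le2^{m+1}$, only $\sigma_k^m$ and $\sigma_k^{m+1}$ can be nonzero, and their sum is $k/2$. Hence $k/3\le\|\xi_k\|\le k/2$. The point $x_k$ with $\nabla f_p(x_k)=\xi_k$ is given by
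$$x_k^n=\sigma_k^nu_k^n/\omega_k,\qquad\omega_k=\|\xi_k\|^{(s-1)/s},$$
and $\|x_k\|=\|\xi_k\|^{1/s}\to\infty$.

By (2.2),
$$\xi_k^n-\xi_{k+1}^n=t_n\omega_{k+1}Qx_{k+1}^n-w_k^n,\qquad w_k^n=(\sigma_{k+1}^n-\sigma_k^n)(u_k^n)^*+b_n\sigma_{k+1}^n(u_{k+1}^n)^*.$$
We have $|\sigma_{k+1}^n-\sigma_k^n|\le1$ and $\sigma_{k+1}^n\le2^{n-1}$, so (3.14) gives $\|w_k^n\|\le2$. For $2^m\le k<2^{m+1}$, only the blocks $n=m$ and $n=m+1$ are active. Therefore $\|w_k\|\le3$. For these two blocks $\omega_{k+1}$ is comparable to $N_n$, so $t_n\omega_{k+1}\in[1/K,K]$ for some $K>1$ independent of $k$.

Let $Q_0$ act as $Q$ on the even blocks and as zero on the odd blocks, and define $Q_1$ with the parities reversed. Consider the maps
$$x\mapsto\theta_0Q_0x+\theta_1Q_1x-w,\qquad\theta_0,\theta_1\in[1/K,K],\quad\|w\|\le3 .$$
Their linear parts are skew and have uniformly bounded inverses. By Lemma 2.1 they define a uniformly solvable problem. The two active blocks have different parities, so $\{x_k\}$ is an orbit of this problem with $\varepsilon_k\equiv1$. □

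In Hilbert spaces the threshold is not confined to powers of the norm.

**Theorem 3.5** *Let $X$ be a Hilbert space of dimension at least two. Let $f(x)=\phi(\|x\|)$, where $\phi(0)=0$ and $\phi'$ is an increasing homeomorphism of $[0,\infty)$. All orbits of all uniformly solvable problems are bounded if and only if*
$$\liminf_{r\to\infty}\phi(r)/r^3=0.$$
*If this condition fails, a uniformly solvable affine problem on a plane $X_0$, with three criteria, has an orbit with $\varepsilon_k\equiv1$, $\lambda_{k+1}-\lambda_k\to0$ and $\|x_k\|\to\infty$. For $f_p$ with $p>3$, the weights can even be taken convergent.*

*Proof* Since $\phi(r)\le r\phi'(r)\le\phi(2r)$, the condition is equivalent to $\liminf\phi'(r)/r^2=0$.

Suppose that it holds. Let $r>R$ and assume $\|x_k\|\le r<\|x_{k+1}\|$. Put $u=x_{k+1}/\|x_{k+1}\|$ and $y=x_{k+1}-z_k$. Then $\langle u,y\rangle\ge r-R$ and $\|y\|^2-\langle u,y\rangle^2\le R^2$. By (3.4),
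$$\gamma c(r-R)\le\phi'(r)\big(\|y\|-\langle u,y\rangle\big)\le\frac{R^2\phi'(r)}{2(r-R)} .$$
This inequality is false for arbitrarily large $r$. No orbit can leave a ball with such a radius, so every orbit is bounded.

Suppose now that $r^2/\phi'(r)$ is bounded for large $r$, and identify a plane $X_0\subset X$ with $\mathbb C$. Define $r_k$ and $\sigma_k=\phi'(r_k)$ by $r_k+\sigma_k=\sqrt k$. Both sequences increase to infinity, and their increments tend to zero. For large $k$, define $\alpha_k\in(0,\pi/2)$ by $\sin\alpha_k=r_{k+1}/\sigma_k$; then $\alpha_k\to0$.

Let $|u_k|=1$, $u_{k+1}=e^{i\alpha_k}u_k$ and $x_k=r_ku_k$. Then $\xi_k=\sigma_ku_k$, and
$$\xi_k-\xi_{k+1}=-ix_{k+1}-w_k,\qquad w_k=(\sigma_{k+1}-\sigma_k\cos\alpha_k)u_{k+1}=\Big(\frac{r_k^2}{2\sigma_k}+o(1)\Big)u_{k+1}.$$
Thus $\{w_k\}$ is bounded and $w_{k+1}-w_k\to0$. For $f_p$ with $p>3$ we even have $w_k\to0$. Take the maps $x\mapsto-ix-w$, with $w$ ranging over a triangle that contains all the $w_k$, and let $\lambda_k$ be the barycentric coordinates of $w_k$. □

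For $X=\mathbb R^2$ and $f=|x|^4/4$, this unconstrained example contradicts [7, Theorem 3.2]. The asymptotic cone hypothesis there asks that each $d\ne0$ make $\langle T(x),d\rangle$ positive for some $x$. This holds because the three criteria have the same invertible linear part.

It remains to relate boundedness to solving the problem.

**Theorem 3.6** *Let $X$ and $Y$ be finite-dimensional, let $\bar X$ be nonempty and bounded, and suppose that $\lambda_{k+1}-\lambda_k\to0$. For any kernel, every bounded orbit satisfies $\operatorname{dist}(x_k,\bar X)\to0$.*

*Proof* Let $x_{k_i}\to y_0$. By a diagonal argument we may assume that, for every $n\ge0$,
$$x_{k_i-n}\to y_n,\qquad\varepsilon_{k_i-n-1}\to\delta_n\in[0,\varepsilon],\qquad\lambda_{k_i-n-1}\to\lambda .$$
The limit $\lambda$ does not depend on $n$, because the weights vary slowly. Passing to the limit in (3.1) gives
$$\big\langle T_\lambda(y_n)+\delta_n(\nabla f(y_n)-\nabla f(y_{n+1})),x-y_n\big\rangle\ge0\quad\forall x\in X_0.\tag{3.15}$$
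If $\delta_n=0$, then $y_n\in\bar X_\lambda$. If $\delta_n>0$, then as in (3.3),
$$B_f(z,y_n)+B_f(y_n,y_{n+1})\le B_f(z,y_{n+1})\quad\forall z\in\bar X_\lambda .\tag{3.16}$$
In both cases $y_{n+1}\in\bar X_\lambda$ implies $y_n\in\bar X_\lambda$; in the second case, take $z=y_{n+1}$. So $y_0\in\bar X_\lambda$ if some $\delta_n$ vanishes.

Otherwise (3.16) holds for all $n$. The set $\bar X_\lambda$ is nonempty by Proposition 3.1, and $\{y_n\}$ is bounded. Hence $\sum_nB_f(y_n,y_{n+1})<\infty$, and strict convexity and compactness give $y_n-y_{n+1}\to0$. Let $y_{n_l}\to\bar z$. By (3.15), $\bar z\in\bar X_\lambda$. Then (3.16) gives $B_f(\bar z,y_0)\le B_f(\bar z,y_{n_l})\to0$, so $y_0=\bar z$. Thus every cluster point of the orbit lies in $\bar X$. □

Combining Proposition 3.1 with Theorems 3.1, 3.5 and 3.6 gives the following.

**Corollary 3.2** *Let $X$ be a Euclidean space of dimension at least two. Consider problems with finite-dimensional $Y$ and nonempty bounded $\bar X$, and weights with $\lambda_{k+1}-\lambda_k\to0$. All the corresponding orbits for $f_p$ satisfy $\operatorname{dist}(x_k,\bar X)\to0$ if and only if $p<3$.*

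**Remark 3.2** Slow variation cannot be dropped from Theorem 3.6. On $\mathbb C$, take the two criteria $-i(x-1)$ and $-i(x+1)$, so that $\bar X=[-1,1]$. Using them alternately, with $f_2$ and $\varepsilon_k\equiv1$, produces the two-cycle $\pm(1-2i)/5$, which lies outside $\bar X$.

**Remark 3.3** In infinite dimensions, uniform solvability cannot be replaced by the assumption that $\bar X$ is nonempty and bounded. On $\ell^2$, take the criteria $Dx$ and $Dx-w$, where $D=\operatorname{diag}(1/n)$ and $w=(1/n)_n$. Then $\bar X=\{0\}$. If only the second criterion is used, with $f_2$ and $\varepsilon_k\equiv1$, every coordinate of $x_k$ tends to $1$. The orbit is therefore unbounded.

## 4 Conclusions

When the scalarization may change, the growth of the Bregman function affects whether the proximal-type method stays bounded. For uniformly solvable problems and bounded regularization parameters, the power $\|x\|^p/p$ is stable for $p<2$ in every space considered here. It is not stable for $p\ge3$ in any such space of dimension at least two. Between these values it is stable if $X$ or $X^*$ has modulus of smoothness $o(t^{p-1})$, and $o$ cannot be replaced by $O$.

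We have not characterized the individual spaces on which $f_p$ is stable for a given $p\in[2,3)$. We also do not know whether the example of Theorem 3.4 can be built with finitely many criteria, or whether Theorem 3.6 has an analogue for weak cluster points in $L^q$.
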